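# Approximating Bayes-Optimal Spatial Search in Graphical Multi-armed Bandits with Markov Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian multi-armed bandit problem in which the arms form a grid, their mean rewards are correlated, and the decision-maker must walk from arm to arm. Correlation and travel each destroy the optimality of Gittins' index policy. We show that in the plane an index policy over nested regions overcomes both. Given a conditional sampler for the prior, it runs in polynomial time, and at every horizon it matches the regret of any policy up to a polylogarithmic charge for each distinct arm that policy visits. This holds for every Markov random field prior with noise-free rewards and, up to a chosen tolerance, for Gaussian Markov priors with noisy rewards. For well-conditioned Gaussian Markov priors, an upper credible limit rule over regions comes within a polylogarithmic factor of the Bayes-optimal regret, for which we give a formula. For the Gaussian free field on $N$ arms with horizon $N^\omega$, the optimal regret has exponent $\min\{\omega,2\omega/(2\omega+1)\}$ with local moves and $\omega/(\omega+1)$ with free moves. Under a standard complexity assumption, no efficient polylogarithmic approximation exists in three dimensions or without the Markov property.

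## I. Introduction

Picture a mushroom picker entering an unfamiliar forest. She can see only a small part of it before dark. Rich ground tends to lie near rich ground, so each find says something about places she has not visited. To check any of them, however, she must walk there. Should she comb the slope she is on, or cross the valley?

Reverdy, Srivastava and Leonard [1] formalized such tasks as multi-armed bandit problems. They modeled spatial knowledge by a correlated Gaussian prior, treated transition costs, and introduced the *graphical* bandit problem, in which only neighboring arms can be selected. Their motivation was that finite-horizon optimal policies appear intractable, while some people search well with fewer choices than arms. They proved logarithmic regret for their upper credible limit (UCL) algorithms under uncorrelated uninformative priors, and Srivastava *et al.* [2] later treated correlated priors with free moves. The motivating question remained: can a tractable rule approach the optimal policy when correlation, travel and a finite horizon are all present?

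For independent arms and free moves, Gittins [3] and Weitzman [4] found optimal index policies. Weiss [5] and Keller and Oldale [6] extended these to branching problems, and Kleinberg *et al.* [7] analyzed them through capped values. Boodaghians *et al.* [8] and Yang *et al.* [9] studied search under precedence constraints, with independent and Markov-dependent values, respectively. In these works the branching structure is part of the problem and binds every policy. In the present paper we impose it ourselves and compete with policies that ignore it.

Banks and Sundaram [10] showed that switching costs rule out optimal index policies. Guha and Munagala [11] approximated the optimal reward within a constant factor under metric switching costs, for independent arms. Zhang *et al.* [12] gave worst-case regret bounds for graphical bandits, which require the horizon to exceed the number of arms.

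For correlated values, Chawla *et al.* [13] and Bansal *et al.* [14] competed with policies that search in a fixed order. Gupta *et al.* [15] treated fully adaptive routing when the prior is an explicit list of scenarios, which for a random field would be exponentially long. Srinivas *et al.* [16] and Iwazaki [17] bounded the regret under Gaussian process priors with free moves. Pemantle [18] studied the cost of searching a branching random walk. To our knowledge, no efficient approximation to the fully adaptive optimum was known for travel combined with a random field prior.

Our starting point is that, in the plane, walking *around* a region costs about as much as walking *to* it. Under a Markov prior, what is seen on the way around makes the inside independent of everything else. Travel thus pays for the observations that remove the correlation. We obtain four results.

First, we develop the regional index algorithm. It matches the regret of every policy with leading constant one, up to a polylogarithmic charge per visited arm. Although its indices are deeply nested expectations, we compute them in polynomial time.

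Second, we develop the simpler regional UCL algorithm for noisy Gaussian rewards. With a matching lower bound, it determines the Bayes-optimal regret up to polylogarithmic factors at every horizon.

Third, we find the exact regret exponents for the Gaussian free field, with and without local moves.

Fourth, we show that the approximation guarantee is computationally out of reach in three dimensions, and in the plane without the Markov property.

Section II states the problem and Section III develops the planar geometry. Sections IV–VII present the four results in order, and Section VIII concludes. Proofs are in the Appendix.

## II. A review of the graphical multi-armed bandit problem

### A. The task

The arms form a rectangle $V\subset\mathbb Z^2$ with $N\ge2$ points, containing the origin $o$. Their mean rewards $m=(m_i)$ are drawn from a known prior. A policy starts at $i_1=o$, and at each later time $t\le T$ it stays or moves to one of the four neighboring arms. It receives $m_{i_t}$ plus independent $\mathcal N(0,\sigma_s^2)$ noise and pays $c\ge0$ per move. With $m^*=m_{i^*}=\max_i m_i$, its regret and loss are
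$$R(\pi)=\mathbb E\sum_{t=1}^T(m^*-m_{i_t}),\qquad J(\pi)=R(\pi)+c\,\mathbb E[\text{number of moves}].$$
The Bayes-optimal loss is $J^*=\inf_\pi J(\pi)$. Let $W$ be the set of visited arms and $S(\pi)=\mathbb E|W|$.

For $v\subset V$, let $I_v$ indicate that $W$ meets $v$. Nothing inside $v$ is observed before the first entry. Hence $I_v$ is a function of $m_{V\setminus v}$ and of randomness independent of $m$, and every integrable function $Z$ of $m$ satisfies
$$\mathbb E[I_vZ]=\mathbb E\big[I_v\,\mathbb E[Z\mid m_{V\setminus v}]\big].\tag{1}$$

Throughout, $H=\lceil\log_2(NT)\rceil+4$, the norm $\|\cdot\|$ is the maximum norm, and $C$ denotes absolute constants. After adding a constant to all rewards, we fix a range $D>0$ such that the means clipped to $[0,D]$, denoted $\bar m$, satisfy $\mathbb E\|m-\bar m\|\le D/T$. Replacing $m$ by $\bar m$ in the regret changes it by at most $2D$.

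### B. Markov priors

Let $\partial v$ be the set of arms outside $v$ at distance one from it in the maximum norm. The prior is *Markov* if, for every $v$, the vectors $m_v$ and $m_{V\setminus v}$ are conditionally independent given $m_{\partial v}$. The running time of our algorithms counts arithmetic operations and calls to a routine that draws $m_v$ given $m_{\partial v}$. For Gaussian priors this routine is linear algebra.

A nondegenerate prior $\mathcal N(\mu,\Sigma)$ is Markov when $\Lambda=\Sigma^{-1}$ has $\Lambda_{ij}=0$ for $\|i-j\|>1$. For such a prior we put
$$\sigma_+^2=\max_i\Sigma_{ii},\qquad \sigma_-^2=\min_i1/\Lambda_{ii},\qquad D=\max_i\mu_i-\min_i\mu_i+C\sigma_+\sqrt H.$$
Examples are independent arms, Laplacian smoothness priors, and the exponential covariance of [1] with distance measured along the grid:
$$\Sigma_{ij}=\sigma_0^2\exp(-\|i-j\|_1/\lambda).\tag{2}$$

## III. Features of search in the plane

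### A. The dissection

We divide $\mathbb Z^2$ recursively, in the spirit of nested dissection [19] and of Arora's quadtree [20]. Each *region* $v$ is the disjoint union of a *probe set* $P_v$ and its child regions.

1. The root has probe set $\{\|i\|\le1\}$ and the single child $O_0$, where $O_k=\{\|i\|>H^k\}$.
2. The probe set of $O_k$ consists of the points with $H^k<\|i\|\le H^{k+1}$ that have a coordinate divisible by $H^k$. Its children are $O_{k+1}$ and the open squares of side $H^k$ into which these lines cut the annulus.
3. The probe set of an open square of side $H^k$, $k\ge1$, consists of its points with a coordinate divisible by $H^{k-1}$. Its children are the resulting open squares of side $H^{k-1}$.

The *weight* of a region is $w_v=|P_v|$, and $w(\mathcal F)$ is the total weight of a family $\mathcal F$. We now intersect all sets with $V$ and discard empty regions, keeping the weights unchanged. Finally we attach the arms of $P_v$ to $v$ as leaves. The *nodes* of the resulting tree are the regions and the arms.

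**Lemma 1 (*Geometry of the dissection*).**

1. The tree has depth at most $2\log_HN+2<H$. For each region $v$, the set $\partial v$ lies in the probe sets of its proper ancestors.
2. The regions met by a connected set $W\ni o$ have total weight at most $CH^2|W|$.
3. If a family $\mathcal F$ contains the ancestors of its members, then a closed walk from $o$ of at most $2w(\mathcal F)$ steps visits all its probe sets.

*Proof.* See Appendix A. ∎

### B. Best-first search on foot

Suppose each non-root node $u$ has a priority $q_u$. Ties are broken by a fixed order in which arms precede regions. *Best-first search* opens the root and then repeatedly selects the best node among the unselected children of opened regions. A selected region is opened. The first selected arm, $\hat\imath$, ends the search. Let $\mathcal O$ be the family of opened regions.

To *probe* a region is to sample each arm of its probe set $n_0$ times and record the average $y_i$. The priority of an arm will depend on $y_i$, and that of a region $v$ on $y_{\partial v}$ and independent random draws. Each is computed once.

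Best-first search may alternate between distant regions, so following it literally is expensive. Karp *et al.* [21] studied this difficulty on general trees. Here it can be handled by grouping the probes into a few tours.

**Lemma 2 (*Cost of walking*).** A walking policy can determine $\mathcal O$ and reach $\hat\imath$ within $A\,w(\mathcal O)$ steps, where $A=CH(H+n_0)$.

*Proof.* See Appendix A. ∎

If the horizon ends first, the policy stops, and $\mathcal O$ and $\hat\imath$ refer to the uninterrupted run.

For a Gaussian prior, $\mathbb E[m_i\mid m_{\partial v}]$ is an affine function of $m_{\partial v}$, with coefficient vector $h_{vi}$. Let $\kappa\ge1$ bound $\|h_{vi}\|_2$ over all regions $v$ and arms $i\in v$. Appendix B shows that one may always take $\kappa=3\sigma_+/\sigma_-$. One may take $\kappa=1$ if $\Lambda$ is diagonally dominant, and $\kappa=3$ for (2), whatever $\lambda$ is. For a target accuracy $\eta$ we use
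$$n_0=1+\lceil C\kappa^2\sigma_s^2H/\eta^2\rceil,\tag{3}$$
with $n_0=1$ when $\sigma_s=0$.

## IV. The regional index algorithm for Markov priors

### A. The regional index algorithm

Fix a tolerance $\delta\in[D/T,D]$, taking $\delta=D/T$ if $\sigma_s=0$. Let $\eta=\delta/(2H^2)$, and set the price $\beta=(D+c)A/T$.

We define indices from the leaves upward, following [4], [7]. For an arm, $Y_i=z_i=\bar m_i$. For a region,
$$X_v=\max_{u\text{ child of }v}Y_u,\qquad z_v=\min\{z\ge0:\mathbb E[(X_v-z)^+\mid m_{\partial v}]\le\beta w_v\},\qquad Y_v=\min\{X_v,z_v\}.$$
The index $z_v$ depends only on the boundary values of $v$.

The algorithm computes estimates $\hat z_u$ from the observations $y$, as described in Appendix B. It assigns priorities $q_u=\hat z_u+2\eta d_u$, where $d_u$ is the depth of a region and $d_u=H$ for an arm. It runs the search of Lemma 2 and then stays at $\hat\imath$.

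### B. Regret analysis of the regional index algorithm

**Theorem 3 (*Loss of the regional index algorithm*).** The algorithm runs in time polynomial in $N$ and $T$. Its loss $J^{\rm RI}$ satisfies the following bounds, simultaneously for all policies $\pi$.

1. For any Markov prior and $\sigma_s=0$,
$$J^{\rm RI}\le R(\pi)+C(D+c)H^4\,S(\pi).$$
In particular, if $c>0$, then $J^{\rm RI}\le C(1+D/c)H^4(J^*+c)$.
2. For any nondegenerate Gaussian Markov prior and any $\sigma_s$,
$$J^{\rm RI}\le R(\pi)+\delta T+C(D+c)\Big(H^4+\frac{\kappa^2\sigma_s^2H^8}{\delta^2}\Big)S(\pi),$$
even if $\pi$ observes noise-free rewards.

*Proof.* See Appendices B and C. ∎

**Remark 4 (*Short horizons*).** The coefficient of $R(\pi)$ is one, so $m^*$ cancels and the theorem compares collected rewards directly. The number of arms enters only through logarithms. The bound therefore remains informative when $T\ll N$ and no policy can find the best arm. □

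**Remark 5 (*Transition costs*).** Suppose that $\pi$ may jump from $i$ to $j$ in one step at cost $c\|i-j\|_1$, as in the transition-cost problem of [1]. Include in $W$ a shortest path for each jump. Then $W$ is connected, (1) holds, and $c(S(\pi)-1)\le J(\pi)-R(\pi)$. Hence Theorem 3 also holds against these policies. □

## V. The regional UCL algorithm for Gaussian priors

The term $\delta T$ in Theorem 3 dominates at long horizons. For well-conditioned Gaussian priors a simpler rule avoids it.

### A. The regional UCL algorithm

Let $M_v=\max_{i\in v}m_i$. Define the upper credible limit $Q_v(\alpha)$ by $\mathbb P(M_v>Q_v(\alpha)\mid m_{\partial v})=\alpha$, with $Q_v(\alpha)=-\infty$ for $\alpha\ge1$. The level of a region is the fraction of the horizon needed to walk its probe set, $\alpha_v=w_v/T$. Put
$$u_0=2+\sqrt{2\log(N^2T)},\qquad x_0=\sigma_-/u_0,\qquad\eta=x_0/4.$$

The algorithm has two stages.

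1. *Search.* An arm has priority $y_i$. A region with $\alpha_v\ge1$ has priority $-\infty$. For any other region, draw $CHT$ copies of $M_v$ given $m_{\partial v}=y_{\partial v}$. Its priority is their empirical upper $\alpha_v/2$-quantile plus $2\eta$. Run the search of Lemma 2.
2. *Elimination*, as in [22]. The candidates are the arms in the probe sets of $\mathcal O$ with $y_i\ge y_{\hat\imath}-2\eta$. In phase $j=1,\dots,H$, with $\eta_j=2^{-j}\eta$, tour the candidates and sample each $1+\lceil C\sigma_s^2H/\eta_j^2\rceil$ times. Keep those whose average is within $2\eta_j$ of the best. After the last phase, stay at any survivor.

### B. Regret analysis of the regional UCL algorithm

Let $p_v=\mathbb P(i^*\in v\mid m_{V\setminus v})$, and define
$$\Gamma=\sum_{v}\mathbb E\min\{w_v,\;Tp_v\},\tag{4}$$
where the sum is over non-root regions. Each region contributes the smaller of the cost of inspecting it and the risk of ignoring it.

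**Theorem 6 (*Bayes-optimal regret*).** Let the prior be nondegenerate, Gaussian and Markov, and let $T$, $\sigma_s$ and $c\ge0$ be arbitrary.

1. Every policy satisfies $1+\Gamma\le CH^3(1+R(\pi)/\sigma_-)$.
2. The regional UCL algorithm runs in polynomial time and has loss
$$J^{\rm RUCL}\le C(D+c)\big(1+\kappa^2\sigma_s^2/\sigma_-^2\big)H^3(1+\Gamma).$$

In particular, suppose the problem is well conditioned, in the sense that $D$, $c$ and $\sigma_s$ are at most $H^{O(1)}\sigma_-$. Then $J^*+\sigma_-$, $J^{\rm RUCL}+\sigma_-$ and $\sigma_-(1+\Gamma)$ agree up to factors $H^{O(1)}$.

*Proof.* See Appendix D. ∎

## VI. Classification of optimal performance on a scale-free landscape

Let $V$ be an $L\times L$ square. The *Gaussian free field* is the centered prior whose precision is a fixed multiple of the grid Laplacian, with zero values outside $V$. It has variation at every length scale, and for it we can evaluate (4).

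**Theorem 7 (*Exact regret exponents*).** Consider the Gaussian free field with fixed $\sigma_s$ and $c$. Let $T=\lceil N^\omega\rceil$ for a fixed $\omega>0$, and let $N\to\infty$.

1. With local moves, $J^*=N^{\rho+o(1)}$, where
$$\rho=\min\Big\{\omega,\ \frac{2\omega}{2\omega+1}\Big\}.$$
The regional UCL algorithm attains this rate.
2. If any arm may be selected at any time at no cost, the Bayes-optimal regret is $R^*=N^{\omega/(\omega+1)+o(1)}$. Equivalently,
$$\frac1{\log R^*}\sim\frac1{\log T}+\frac1{\log N}.$$

*Proof.* See Appendix E. ∎

**Remark 8 (*Regret phenotypes*).** The human regret curves in [1] were classified as linear, power-law or logarithmic. An optimal walker passes through three similar regimes. Its regret is nearly linear until $T\approx\sqrt N$, and it is a power of $T$ below one at longer polynomial horizons. For fixed $N$ it is polylogarithmic in $T$, since $\Gamma\le CH^2N$. At $T=N$ the optimal regret is $T^{2/3+o(1)}$ on foot and $T^{1/2+o(1)}$ with free moves. □

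## VII. Graphical bandit problems beyond planar Markov priors

In three dimensions the boundary of a cube is much larger than its diameter, and the counting behind Lemma 1 fails. The next result shows that no other efficient method restores the guarantee. Here a policy is a randomized Turing machine that may request any polynomial number of digits of each reward.

**Theorem 9 (*Hardness of approximation*).** Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$. Let $\sigma_s=0$ and $c=1$, and consider possibly degenerate Gaussian priors with rational parameters and $D=O(\sqrt H)$. No policy running in time polynomial in $N$, $T$ and the bit length of the prior achieves $J\le H^{O(1)}(J^*+1)$ on either of the following classes:

1. all such Markov priors on three-dimensional grids;
2. all such priors, Markov or not, on planar grids.

*Proof.* See Appendix F. ∎

## VIII. Conclusions

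We showed that finite-horizon Bayesian search with local moves can be approximated efficiently under planar Markov priors. Indices and credible limits remain effective when they are attached to regions and priced by travel. The approach also gives the order of the optimal regret, and it cannot be extended to three dimensions under a standard complexity assumption.

We have not optimized the logarithmic powers or the degree of the polynomial in Theorem 3. The exponential covariance with Euclidean distance is not Markov and is not covered. It would also be interesting to test whether people lower their ambiguity bonus for regions that are costly to inspect, as the level $\alpha_v=w_v/T$ prescribes.

## Appendix

### A. Proofs of the geometric lemmas

*Proof of Lemma 1.* The boundary of a square lies on its perimeter, and that of $O_k$ lies on $\{\|i\|=H^k\}$. By construction, both are covered by probe sets of proper ancestors. The region $O_k$ meets $V$ only if $H^k<N$, and the arms in its annulus have depth at most $2k+2$. This proves the first statement.

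Let $\ell=H^k$. A square of side $\ell$ has weight at most $2H\ell$, and $O_k$ has weight at most $CH^2\ell$. All these regions lie in $O_k$, so $W$ meets one only if $|W|>\ell$. In that case a walk of fewer than $2|W|$ steps covering $W$ splits into at most $3|W|/\ell$ pieces of at most $\ell$ steps. Each piece meets at most four squares of side $\ell$. Thus the squares of each of the at most $H$ sizes contribute at most $24H|W|$. The regions $O_k$ contribute a geometric sum bounded by $CH^2|W|$.

Before intersection with $V$, the union of the probe sets of $\mathcal F$ is connected and contains $o$. Traverse a spanning tree of it, and project the walk coordinatewise onto $V$. This proves the third statement. ∎

*Proof of Lemma 2.* If best-first search is continued past the first arm, it orders all nodes. Deleting the descendants of some nodes does not change the relative order of the rest. Indeed, whenever a remaining node is selected, it is the best available remaining node.

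For budgets $B=16,32,\dots$, build families $\mathcal F_0,\mathcal F_1,\dots$ of regions of depth $0,1,\dots$, where $\mathcal F_0$ consists of the root. Once $\mathcal F_0,\dots,\mathcal F_{k-1}$ have been probed, the priorities of their children are known. Compute the best-first order on the tree formed by these regions and their children. List its depth-$k$ regions in this order, and let $\mathcal F_k$ be the longest initial segment of weight at most $B$. Probe $\mathcal F_k$ in one tour, reusing earlier observations.

After the last depth, run best-first search on the known nodes. If it selects an arm before any unprobed region, it is the true search. Otherwise double $B$.

Suppose $B\ge w(\mathcal O)$. The depth-$k$ regions of $\mathcal O$ precede all other depth-$k$ regions in the order. By induction on $k$ they belong to $\mathcal F_k$, so the round succeeds. A round uses at most $H$ tours of length $2HB$, and at most $n_0HB$ samples. Summing over the budgets and adding the walk to $\hat\imath$ proves the lemma. ∎

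### B. Estimation of the indices

We show that, in polynomial time and with probability at least $1-1/T$, every node has $|\hat z_u-z_u|\le\eta$. For an arm, $\hat z_i$ is $y_i$ clipped to $[0,D]$. For a region, $\hat z_v$ is a Monte Carlo estimate of the index at boundary values $y_{\partial v}$.

*Observation noise.* Let the prior be Gaussian, and change $m_{\partial v}$ by a vector $e$. The conditional law of $m_v$ is translated by $g_i=h_{vi}^\top e$. We claim that $z_v$ changes by at most $\max_{i\in v}|g_i|$.

Couple the two fields so that they differ by $g$, where $g=e$ on $\partial v$. Since $(\Lambda g)_i=0$ for $i\in v$, the restriction of $g$ to a subregion $u$ is the translation induced by $g_{\partial u}$. By induction every index below $v$ changes by at most $\max_v|g|$. Hence so does $X_v$, and so does $z_v$. The same bound plainly holds for $Q_v(\alpha)$.

The errors $y_i-m_i$ may be drawn in advance, as independent $\mathcal N(0,\sigma_s^2/n_0)$ variables. By (3) and a union bound, these errors and all the translations they induce are below $\eta/2$, except with probability $1/(2T)$.

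*Values of $\kappa$.* Each row of $\Lambda$ has at most nine nonzero entries, each at most $\sigma_-^{-2}$ in absolute value. Hence $\Sigma\succeq(\sigma_-^2/9)I$, and
$$\sigma_-^2\|h_{vi}\|_2^2/9\le\operatorname{Var}(h_{vi}^\top m_{\partial v})\le\sigma_+^2.$$
If $\Lambda$ is diagonally dominant, the maximum principle gives $\|h_{vi}\|_1\le1$.

The covariance (2) is a tensor product of two autoregressive covariances, whose precisions are tridiagonal and diagonally dominant. Let $E_1,E_2$ be the corresponding one-dimensional conditional expectation matrices, whose absolute row sums are at most one. The translation is given by $E_1\otimes I+I\otimes E_2-E_1\otimes E_2$ on a square and by $E_1\otimes E_2$ on $O_k$. Hence $\|h_{vi}\|_1\le3$.

*Computation.* We use multilevel Monte Carlo [23] recursively, as Syed and Wang [24] did for scalar nested expectations. Scale $D$ to one. For $x\in[0,1]$ let
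$$F_v(x)=\mathbb E[\max\{X_v,x\}\mid m_{\partial v}],\qquad G_v(x)=\mathbb E[\max\{Y_v,x\}\mid m_{\partial v}].$$
Treating $x<z_v$ and $x\ge z_v$ separately gives $G_v(x)=\max\{F_v(x)-\beta w_v,\,x\}$.

Let $\mathcal G$ be the set of functions $x\mapsto\mathbb E\max\{Z,x\}$, where $Z$ is a random variable in $[0,1]$. Each such function determines the law of $Z$. For $a\in[0,1]$ and $G_1,\dots,G_k\in\mathcal G$, with corresponding independent variables $Z_j$, define
$$\Psi(x)=\mathbb E\max\{a,x,Z_1,\dots,Z_k\}.$$
Conditioning on the other variables shows that $\Psi(x)$ is an average of values of $G_j$. Thus $\Psi$ is 1-Lipschitz in each $G_j$ in the supremum norm.

The child regions of $v$ number at most $5H^2$, and they are independent given $m_{\partial v\cup P_v}$. Therefore $F_v=\mathbb E[\Psi\mid m_{\partial v}]$, where $\Psi$ is formed from their functions $G_u$, and $a$ is the largest clipped mean on $P_v$, or zero if $P_v$ is empty.

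All functions are stored on a grid of $M=(NT)^C$ points. They are 1-Lipschitz, so storage adds at most one mesh width to an error. From an estimate of $F_u$ we estimate $G_u$ by the formula above. We then project onto the members of $\mathcal G$ with grid-supported laws. This is a linear program, and it at most doubles the error on the grid.

Suppose the subtree of $v$ has $j$ generations of regions. We claim that $F_v$ can be estimated with root-mean-square supremum error $\varepsilon$ using $H^{Cj}\varepsilon^{-3}$ draws, projections and evaluations of $\Psi$.

For one draw of $m_{P_v}$ and $l\ge1$, estimate each child's function to accuracy $2^{-l}/(20H^2)$. This gives an estimate $\Psi_l$ of $\Psi$ with root-mean-square error at most $2^{-l}$. By induction its cost is at most $CH^8H^{C(j-1)}8^l$. Put $\Psi_0=0$, and let $l^*$ be the least integer with $2^{-l^*}\le\varepsilon/2$. Estimate each term of
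$$\mathbb E\Psi_{l^*}=\sum_{l=1}^{l^*}\mathbb E[\Psi_l-\Psi_{l-1}]$$
from $C'H6^{l^*-l}$ independent draws, using the same $m_{P_v}$ in both members of a difference.

Independent centered vectors in $\mathbb R^M$ satisfy $\mathbb E\|\sum_r\xi_r\|^2\le2e\log M\sum_r\mathbb E\|\xi_r\|^2$ [25]. The mean-square sampling error is therefore at most $(C/C')\sum_l4^{-l}6^{l-l^*}\le\varepsilon^2/4$, for a large constant $C'$. The bias is at most $\varepsilon/2$. Since $\sum_l6^{l^*-l}8^l\le C\varepsilon^{-3}$, the claim follows.

By Lemma 1, $H^{Cj}\le(NH)^{2C}$; this is why the dissection branches by a factor $H$. The requested accuracy shrinks by at most $80H^2$ per generation. Starting from $\varepsilon=(NT)^{-C}$, it stays above the mesh of a polynomial-size grid.

Finally, $F_v(z)-z$ is convex and vanishes at $z=1$. Its slope is thus at most $-\beta w_v/2$ wherever its value is at least $\beta w_v/2$. An error of $\beta\eta/8$ in $F_v$ therefore locates $z_v$ within $\eta/2$. In the present units $\beta\eta\ge1/(2T^2H^2)$. Taking $\varepsilon=(NT)^{-C}$, Chebyshev's inequality gives this accuracy at all nodes, except with probability $1/(2T)$. ∎

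### C. Proof of the loss bound for the regional index algorithm

*Proof of Theorem 3.* Let $X_V$ be the value at the root. Sums over regions below exclude the root. We have $Y_v=X_v-(X_v-z_v)^+$. Also, $X_v$ is the maximum, over paths from a child of $v$ down to an arm, of the smallest index on the path.

*An upper bound for every policy.* Descending from the root to an arm $i$ gives $X_V\ge\bar m_i-\sum_{v\ni i}(X_v-z_v)^+$. Hence
$$\max_{i\in W}\bar m_i\le X_V+\sum_vI_v(X_v-z_v)^+.$$
By (1), the Markov property and the definition of $z_v$, the term for $v$ has expectation at most $\beta w_v\mathbb EI_v$. Since $R(\pi)+2D\ge T\,\mathbb E[\bar m^*-\max_W\bar m_i]$, Lemma 1 gives
$$T\,\mathbb E[\bar m^*-X_V]\le R(\pi)+2D+C\beta TH^2S(\pi).\tag{5}$$

*A lower bound for the search.* For the analysis, replace each $\hat z_u$ by the nearest point of $[z_u-\eta,z_u+\eta]$. By Appendix B this alters the run with probability at most $1/T$, which costs at most $D+c$.

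Now the offsets $q_u-z_u$ lie in an interval of length $2H\eta$. They do not decrease down the tree, and the offset of any arm is at least that of any region. Three facts follow.

(a) Every opened non-root region has $z_v>0$. It was preferred to the arm $o$, so $q_v>q_o$ and $z_v>z_o\ge0$. Consequently $\mathbb E[(X_v-z_v)^+\mid m_{\partial v}]=\beta w_v$.

(b) If $v$ is opened and $X_v>z_v$, then $\hat\imath\in v$. Some path below $v$ reaches an arm through priorities that all exceed $q_v$. All other nodes available when $v$ was selected have priority at most $q_v$. So the search never leaves $v$.

(c) If $\hat\imath\in v$, where $v$ may be the root, and $u$ is the child of $v$ toward $\hat\imath$, then $Y_u\ge X_v-2H\eta$. Each node from $u$ down to $\hat\imath$ was selected while some node of a path attaining $X_v$ was available. Its index is therefore at least $X_v-2H\eta$.

Apply (c) along the path to $\hat\imath$, and apply (b) to the other opened regions. This gives
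$$X_V\le\bar m_{\hat\imath}-\sum_{v\in\mathcal O}(X_v-z_v)^++2H^2\eta.$$
Whether $v\in\mathcal O$ depends only on priorities of nodes that are not below $v$. By Lemma 1, these depend on $m$ only through $m_{V\setminus v}$. Thus (1) applies to this event, and (a) yields
$$\mathbb E\bar m_{\hat\imath}\ge\mathbb EX_V+\beta\big(\mathbb Ew(\mathcal O)-9\big)-\delta,\tag{6}$$
where 9 is the weight of the root.

*Conclusion.* By Lemma 2,
$$J^{\rm RI}\le T\,\mathbb E[\bar m^*-\bar m_{\hat\imath}]+(D+c)A\,\mathbb Ew(\mathcal O)+C(D+c).$$
Since $\beta T=(D+c)A$, inequality (6) cancels the search cost. With (5), we obtain
$$J^{\rm RI}\le R(\pi)+\delta T+C(D+c)H^3(H+n_0)S(\pi).$$
Substituting (3) proves both bounds. The comparison with $J^*$ follows from $c(S(\pi)-1)\le J(\pi)-R(\pi)$. ∎

### D. Proof of the characterization of Bayes-optimal regret

*Proof of Theorem 6. Near ties.* Let $\Delta_i=m^*-m_i$ and $M_{-i}=\max_{j\ne i}m_j$, and let $m_{-i}$ denote the means of the arms other than $i$. We first show that
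$$\mathbb E\,\#\{i\ne i^*:\Delta_i\le x\}\le8x/x_0\qquad(0\le x\le x_0),\tag{7}$$
$$\mathbb P(\Delta_i\le x_0\mid m_{-i})\le C\,\mathbb P(m_i\ge M_{-i}+x_0\mid m_{-i})+1/(N^2T).\tag{8}$$

Given $m_{-i}$, the variable $m_i$ is Gaussian with standard deviation $\sigma_i\ge\sigma_-$. Let $u$ be the standardized value of $M_{-i}$, let $s=x/\sigma_i\le1/u_0$, and let $\bar\Phi$ be the standard normal tail. The normal hazard rate at $w$ is at most $w^++1$. Hence, for $u\le u_0$,
$$\bar\Phi(u-s)\le e^{2u_0s}\bar\Phi(u)\le e^4\bar\Phi(u+s),\qquad e^{2u_0s}-1\le7x/x_0.$$
For $u>u_0$, we have $\bar\Phi(u-s)\le1/(N^2T)$ and $\bar\Phi(u-s)-\bar\Phi(u)\le s/(N^2T)$. This proves (8). It also proves (7), because $\mathbb E\bar\Phi(u)=\mathbb P(i=i^*)$ and these probabilities sum to one.

Given $m_{V\setminus v}$, let $p_v^+$ be the probability that some $i\in v$ has $\Delta_i\le x_0$. Let $p_v^-$ be the probability that $i^*\in v$ and all other gaps are at least $x_0$. Define $\Gamma^\pm$ by (4) with $p_v^\pm$. Summing (8) over $i\in v$ gives $p_v^+\le Cp_v^-+|v|/(N^2T)$. Each arm lies in at most $\log_2N+2$ regions, so
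$$\Gamma^-\le\Gamma\le\Gamma^+\le C(\Gamma^-+1).\tag{9}$$

*First statement.* Each visited arm with $\Delta_i>x_0$ costs at least $x_0$, so (7) gives $R(\pi)\ge x_0(S(\pi)-9)$.

Missing a best arm that leads by $x_0$ costs at least $Tx_0$, and that arm lies in at most $H$ regions. By (1),
$$R(\pi)\ge\frac{Tx_0}{H}\sum_v\mathbb E[(1-I_v)p_v^-].$$
Together with Lemma 1, these bounds give
$$\Gamma^-\le\sum_v\mathbb E\big[w_vI_v+Tp_v^-(1-I_v)\big]\le CH^2\big(1+R(\pi)/x_0\big).\tag{10}$$
Now use (9) and $x_0\ge\sigma_-/(C\sqrt H)$.

*Second statement.* By Appendix B and Chernoff bounds, the following hold outside an event of probability $C/T$. All errors $|y_i-m_i|$ are below $\eta$, all phase-$j$ averages are accurate within $\eta_j$, and
$$Q_v(\alpha_v)+\eta\le q_v\le Q_v(\alpha_v/4)+3\eta\qquad\text{whenever }\alpha_v<1.$$
Call it a *surprise* if some non-root region $v\ni i^*$ has $M_v>Q_v(\alpha_v)$. Conditioning on $m_{V\setminus v}$ bounds its probability by $\sum_v\mathbb E\min\{\alpha_v,p_v\}=\Gamma/T$. These exceptional events contribute at most $C(D+c)(1+\Gamma)$ to the loss.

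Off these events, every non-root region containing $i^*$ has priority at least $m^*+\eta$ and precedes every arm. So $i^*$ becomes available before the search ends. Moreover, every opened non-root region has $q_v\ge m^*-\eta$, whence
$$Q_v(\alpha_v/4)\ge\max_{j\notin v}m_j-x_0.$$
This inequality is determined by $m_{V\setminus v}$, and it implies $p_v^+\ge\alpha_v/4$, that is, $w_v\le4Tp_v^+$. The expected weight opened off the exceptional events is therefore at most $9+4\Gamma^+$. By Lemmas 1 and 2 and by (9), the search and all later tours cost at most $C(D+c)A(1+\Gamma)$.

The arm $i^*$ is a candidate and is never eliminated. Candidates entering phase $j$ have $\Delta_i\le8\eta_j\le x_0$. By (7), the expected regret of sampling them is at most
$$C\,\frac{\eta_j}{x_0}\cdot\eta_j\Big(1+\frac{\sigma_s^2H}{\eta_j^2}\Big)\le Cx_0n_0\le CDn_0.$$
After $H$ phases all gaps are at most $x_0/T$. Thus $J^{\rm RUCL}\le C(D+c)H(H+n_0)(1+\Gamma)$, and (3) finishes the proof. ∎

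### E. Proof of the regret exponents

*Proof of Theorem 7.* We rescale the rewards and use the following standard facts [26], [27].

- The free field on a subset $U$ of a square of side $\ell$ has covariance $0\le\Sigma^U_{ij}\le\log\frac{\ell}{1+\|i-j\|}+C$. The upper bound is attained up to an additive constant when $U$ is the square and $i,j$ lie in its middle half.
- Given the values outside $U$, the field is their harmonic extension plus an independent free field on $U$.
- Random walk started in the middle third of a square of side $3\ell$ exits at any given point with probability at most $C/\ell$.

We also use the bound of Bolthausen *et al.* [28, Theorem 2]: for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $L$,
$$\mathbb P\big(m^*\le(2-\varepsilon)\log L\big)\le\exp(-c_\varepsilon\log^2L).\tag{11}$$

Let $v\subset V$ lie in a square of side $\ell=L^{1-t}$, and let $B$ be the concentric square of side $3\ell$. Write $m=\phi+\psi$ with $\phi=\mathbb E[m\mid m_{V\setminus B}]$, and put $\phi_v^*=\max_v\phi_i$. The facts above give, for $i\in v$,
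$$\operatorname{Var}\phi_i\le t\log L+C,\qquad\operatorname{Var}\psi_i\le(1-t)\log L+C,\qquad\mathbb E\max_v|\phi_i|\le C\sqrt{\log L}.\tag{12}$$
Hence $\mathbb E\max_vm_i\le2\log\ell+C\sqrt{\log L}$. Apply Gaussian concentration to boxes of dyadic radii around a fixed arm $j$. With probability $1-o(1)$, uniformly in $j$,
$$m_i\le2\log(1+\|i-j\|)+(\log L)^{3/4}\qquad\text{for all }i.\tag{13}$$

Let $\gamma=1/2$ for local moves and $\gamma=0$ for free moves. Assume first that $\omega>\gamma$, and put
$$b=\omega+1-\gamma>1,\qquad a=(1-\gamma)/b<1.$$
In both cases the claimed exponent is $1-a$.

*Upper bounds.* Set $\tau_v=(1+at-b(1-t))\log L$. Markov's inequality for $e^{2a\phi_v^*}$, with (12) and Gaussian concentration, gives $\mathbb P(\phi_v^*\ge\tau_v-2)\le N^{-a+ab(1-t)+o(1)}$. Therefore
$$N^t\ell^{2\gamma}\,\mathbb P(\phi_v^*\ge\tau_v-2)\le N^{1-a+o(1)}.\tag{14}$$
Markov's inequality for $e^{2a\phi_i+2b\psi_i}$ gives
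$$TN\,\mathbb P\big(\phi_i\le\tau_v,\ m_i\ge(2-\varepsilon)\log L\big)\le TN\cdot N^{ab-a-b+b\varepsilon+o(1)}=N^{1-a+b\varepsilon+o(1)}.\tag{15}$$
Both bounds are uniform in $t\in[0,1]$.

For local moves, note that $\phi_v^*$ is determined by $m_{V\setminus v}$. Hence
$$\mathbb E\min\{w_v,Tp_v\}\le w_v\,\mathbb P(\phi_v^*\ge\tau_v)+T\,\mathbb P(i^*\in v,\ \phi_v^*<\tau_v).$$
There are $O(N^t)$ squares of side $\ell$, each of weight $\ell N^{o(1)}$. The regions $O_k$ have total weight at most $N^{1/2+o(1)}$, and $1-a>1/2$. Summing with (11), (14) and (15), and letting $\varepsilon\downarrow0$, gives $\Gamma\le N^{1-a+o(1)}$. Theorem 6 now applies.

For free moves, partition $V$ into nested dyadic squares, down to single arms. On a piece $v$, each $\phi_i$ is a sum over $\partial B$ with weights at most $C/\ell$. Sample $H^5$ uniformly chosen arms of $\partial B$ and reweight. By Hoeffding's inequality on the event $\|m\|\le H^{5/4}$, this estimates $\phi_v^*$ within one, except with superpolynomially small probability.

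Working downward, retain a piece if its estimate is at least $\tau_v-1$, and examine only children of retained pieces. By (14), the expected number of examined pieces is at most $N^{1-a+o(1)}$. By (11) and (15), the best arm is discarded with probability at most $N^{1-a+o(1)}/T$. Sample each retained arm $n_0$ times and run the elimination stage of Section V. As in Appendix D, the total regret is at most $N^{1-a+o(1)}$.

*Lower bounds.* For free moves, (9) and (10) hold with all weights replaced by one, because $\sum_vI_v\le H|W|$. In both cases it therefore suffices to show that the squares of some side $\ell$ in the dissection satisfy
$$\sum_v\mathbb E\min\{\ell^{2\gamma},Tp_v\}\ge N^{1-a-o(1)}.\tag{16}$$
Choose $t\in(0,1)$ with $at+b(1-t)=1$, and a power $\ell=L^{1-t+o(1)}$ of $H$. There are $N^{t-o(1)}$ such squares in the middle half of $V$. Fix one of them, $v$, with center $j$ and middle third $v'$. Now let $\phi=\mathbb E[m\mid m_{V\setminus v}]$ and $\psi=m-\phi$. For $\varepsilon>0$ and $\varepsilon'=\varepsilon(1-t)/2$, consider the event
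$$\mathcal E=\Big\{\min_{v'}\phi_i\ge(2at-\varepsilon')\log L,\quad\max_{i\notin v}m_i\le(2+\varepsilon')\log L\Big\},$$
which is determined by $m_{V\setminus v}$.

Translate $m$ by $2ag$, where $g_i=\operatorname{Cov}(m_i,\phi_j)=\Sigma^V_{ij}-\Sigma^v_{ij}$. This translates $\phi$ by the same amount. On $v'$ we have $g_i=(t+o(1))\log L$, and outside $v$ we have $g_i\le\log\frac L{1+\|i-j\|}+C$. By (12), (13) and $a<1$, the translated field lies in $\mathcal E$ with probability $1-o(1)$. The translation has Cameron–Martin norm $2a\sqrt{g_j}$, so the Neyman–Pearson lemma gives
$$\mathbb P(\mathcal E)\ge\bar\Phi(2a\sqrt{g_j})=N^{-a^2t-o(1)}.$$

Next let $b'=b+\varepsilon$ and $u=2b'\log\ell$, and let $Z$ count the arms of $v'$ with $\psi_i\ge u$. On $\mathcal E\cap\{Z>0\}$, the best arm lies in $v$.

Given $\psi_i=u'\in[u,u+1]$, the field $\psi$ has the law of
$$\psi'_k+(u'-\psi'_i)\,\Sigma^v_{ki}/\Sigma^v_{ii},$$
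where $\psi'$ is an unconditioned copy. Apply (13) to $\psi'$. With probability $1-o(1)$, every $k$ with $1+\|k-i\|=\ell^s$ has $\psi_k\le(2s+2b'(1-s)+o(1))\log\ell$. This is less than $u$ for $s\ge\varepsilon$, and then $Z\le C\ell^{2\varepsilon}$. Consequently
$$\mathbb P(Z>0)=\sum_{i\in v'}\mathbb E\frac{\mathbf 1\{\psi_i\ge u\}}{Z}\ge\ell^{2-2b'^2-2\varepsilon-o(1)}.$$
By independence, $p_v\ge N^{(1-t)(1-b^2)-O(\varepsilon)}$ on $\mathcal E$. The sum in (16) thus has exponent at least
$$t-a^2t+\min\{\gamma(1-t),\ \omega+(1-t)(1-b^2)\}-O(\varepsilon).$$
Since $ab=1-\gamma$ and $a^2t+b^2(1-t)=a+b-ab$, both alternatives equal $1-a-O(\varepsilon)$. This proves (16).

It remains to treat local moves with $\omega\le1/2$. Staying at $o$ loses $T^{1+o(1)}$. For the lower bound, apply (16) with $T'=N^{1/2+\varepsilon}$ in place of $T$, keeping the dissection. Since $\min\{\ell,Tp_v\}\ge(T/T')\min\{\ell,T'p_v\}$, this gives $\Gamma\ge TN^{-\varepsilon-o(1)}$. ∎

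### F. Proof of hardness

*Proof of Theorem 9.* We use a result of Foster *et al.* [29, Proposition 6]. Under our assumption, no randomized polynomial-time algorithm distinguishes the following two cases, given an integer $k$ and a Boolean matrix with $n$ columns and $d=\operatorname{poly}(n)$ rows:

- the all-ones vector lies in the span of $k$ columns;
- it lies in the span of no set of fewer than $k2^{\sqrt{\log n}}$ columns.

We show that, in the first case, a good policy finds a spanning set of size $k\operatorname{polylog}n$. Such a set can be verified, so this distinguishes the cases.

*Clues.* Change basis so that the target is the first unit vector, and call the columns $A_j$. For $g\sim\mathcal N(0,I_d)$ define
$$\chi_j=\epsilon A_{1j}g_1+\sum_{l\ge2}A_{lj}g_l.$$
If the columns indexed by $\mathcal J$ span the target, then $\chi_{\mathcal J}$ determines $g_1$. Otherwise Cramer's rule gives a vector $y$ orthogonal to those columns, with $y_1=1$ and $\|y\|_2\le2^{\operatorname{poly}(n)}$. The forms $\chi_{\mathcal J}$ then vanish on $(1,\epsilon y_2,\dots,\epsilon y_d)$. For a suitable $\epsilon=2^{-\operatorname{poly}(n)}$ it follows that
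$$\operatorname{Var}(g_1\mid\chi_{\mathcal J})\ge1/2\quad\text{for every nonspanning }\mathcal J.\tag{17}$$

Take $K$ groups, each with $n^2$ independent copies of $g$. The $j$th *clue* of a group is the sum of $\chi_j$ over its copies. Let $u\sim\mathcal N(0,1)$ be the normalized sum of $g_1$ over all copies.

*Layout.* We assign a value to each site of a stack of $s\times s$ layers, where $s=\operatorname{poly}(n)\sqrt K$. Layer zero holds the coordinates of the copies, with each group in its own square patch and zeros elsewhere. Each later value is a linear combination of the value below it and one horizontal neighbor of that site. These three sites are pairwise adjacent in the maximum norm, so the field is Markov. The layers perform four tasks.

1. In $\operatorname{poly}(n)$ layers, each patch computes its clues and keeps its values $g_1$.
2. In $3s$ layers, the values are permuted so that, for each $j$, the $j$th clues fill a $\sqrt K\times\sqrt K$ block. Any permutation of the $s\times s$ grid takes at most $3s$ rounds of disjoint adjacent swaps [30].
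3. The values are copied unchanged up to layer $n^3K$.
4. In $O(s)$ further layers, $u$ is accumulated at one site $f$.

Choose $K$ to be an even power of $n$, so large that $ns\le K$ and the first two tasks use at most $K$ layers. Before the fourth task, every nonzero value belongs to one group. It is either a function of a single copy, or a partial sum of one clue.

Start at a zero-valued site $o$ of layer zero, with $m_o=0$. Put $m_f=u-a$, where $a=\lceil\sqrt{6\log n}\rceil$. Every other arm has mean $-1$ plus $2^{-n}$ times its value. These means lie in $[-2,0]$ outside an event of doubly exponentially small probability, whose contribution below is $o(1)$.

*A good policy.* Read the $k$ blocks of a spanning set, which takes $O(kK)$ moves and reveals $u$. Walk to $f$ if $u>a$, and otherwise return to $o$. Since $\mathbb P(u>a)\le n^{-3}$, this gives $J^*=O(kK)$.

*Extracting a spanning set.* Both $N$ and $T$ will be polynomial in $n$. The supposed policy therefore has $J\le\zeta kK$ with $\zeta=\operatorname{polylog}n$. Simulate it.

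With probability at least $0.9$ it makes at most $10\zeta kK<n^3K$ moves. It then sees nothing of the fourth task. In at least half of the groups, which we call *light*, it sees at most $22\zeta k$ values. The simulation succeeds if, in some light group, the indices of the observed partial clue sums form a spanning set.

Let $\mathcal E$ be the event that the policy makes this few moves and the simulation fails. On $\mathcal E$, each light group has at least $n^2/2$ copies that were observed only through $\chi_{\mathcal J}$ for a nonspanning $\mathcal J$. The posterior of $u$ is Gaussian, and by (17) its variance is at least $1/8$.

By Chebyshev's inequality, the posterior mean of $u$ is below $-10$ with probability at most $0.01$. Elsewhere on $\mathcal E$, the posterior mean of $(u-a)^+$ is at least $n^{-C}$, while no visited arm has positive mean. Hence
$$\zeta kK\ge Tn^{-C}\big(\mathbb P(\mathcal E)-0.01\big)-o(1).$$
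Taking $T=n^{C+3}K$ forces $\mathbb P(\mathcal E)\le0.02$. The simulation thus succeeds with probability at least $0.8$, which proves the first statement.

For the second statement, use a planar strip of width $\sqrt K$. Place the $n$ clue blocks side by side next to $o$, place $f$ at distance $n^3K$, and give all other sites value zero. The same argument applies. ∎
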